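# Robust Linear Regression from Least Squares: Optimal Deterministic Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many weighted least squares solves a deterministic algorithm needs for $\ell_1$ and $\ell_\infty$ regression. The algorithm knows $b\in\mathbb R^n$. It accesses the $n\times d$ matrix $A$, where $n\ge 2d$, only through exact products with $A$ and $A^T$ and exact solves with matrices $A^TWA$. For a $(1+\varepsilon)$-approximation, the number of such queries that is necessary and sufficient is
$$\tilde\Theta\big(\min\{d,\ (n/\varepsilon)^{1/3},\ \sqrt n\}\big).$$
The middle term is attained by a new algorithm, which improves the previous bound $\tilde O(n^{1/3}\varepsilon^{-2/3})$. The lower bound loses no logarithmic factor, and it allows dense weight matrices $W$ and unlimited computation between queries. Thus the $n^{1/3}$ iterations of reweighted least squares and the $\sqrt n$ iterations of interior point methods are both optimal among deterministic reductions. We prove the same for the exponent $|p-2|/(2p+|p-2|)$ known for $\ell_p$ regression.

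For randomized reductions and $\ell_\infty$ regression, we improve the best bound from $\tilde O(d^{1/3}\varepsilon^{-2/3})$ to $\tilde O((d/\varepsilon)^{1/3})$. We also show that, with $n=\mathrm{poly}(d)$ rows, a randomized reduction that tolerates inverse-polynomial solver error needs $\tilde\Omega(d^{1/4})$ queries.

## 1 Introduction

Fast algorithms for robust regression are built from Euclidean computations. Clarkson, Drineas, Magdon-Ismail, Mahoney, Meng and Woodruff [9] replace the $\ell_p$ norm by one ellipsoid and use that ellipsoid to sample a small problem. They conclude by asking for a theory of the connections between $\ell_1$-based and $\ell_2$-based methods, and for better high-precision algorithms. Iterative methods use a sequence of ellipsoids, and each one costs a weighted least squares solve. We ask how long this sequence must be.

**Definition 1.** Given $A\in\mathbb R^{n\times d}$, $b\in\mathbb R^n$ and $p\in[1,\infty]$, a vector $\hat x$ is a *$K$-approximation for $\ell_p$ regression* if $\|A\hat x-b\|_p\le K\min_x\|Ax-b\|_p$.

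The number of solves has been studied extensively. Christiano et al. [8], for maximum flow, and Chin et al. [7], for regression, showed that $\tilde O(n^{1/3}\varepsilon^{-O(1)})$ solves give a $(1+\varepsilon)$-approximation. Ene and Vladu [14] improved the leading term to $\tilde O(n^{1/3}\varepsilon^{-2/3})$ for $p\in\{1,\infty\}$. Carmon et al. [6] obtained this bound for $p=\infty$ by acceleration, and Jambulapati, Liu and Sidford [16] used randomization to replace $n$ by $d$. For $1<p<\infty$, Adil, Kyng, Peng and Sachdeva [1] need $\tilde O_p(n^{|p-2|/(2p+|p-2|)})$ solves. For $p\in\{1,\infty\}$, interior point methods need $\tilde O(\sqrt n)$ solves [20], or $\tilde O(\sqrt d)$ with randomization [17].

Known lower bounds are of three kinds. Some concern particular families of interior point methods [2, 12, 23]. Some concern general convex functions [6, 19]. Some concern matrix-vector products [4, 22], where the hard instances are typically problems of linear algebra. We know of none that applies to all ways of solving regression with a linear system solver.

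In this paper we prove such lower bounds, and we give an algorithm that matches them. A *reduction* is an algorithm that accesses $A$ only through products and solves (Definition 2). Our results, for $n\ge2d$, are as follows.

- For $p\in\{1,\infty\}$, a deterministic reduction needs $\Omega(\min\{d,(n/\varepsilon)^{1/3},\sqrt n\})$ queries (Theorem 2). In particular, linear programming with $n=2d$ needs $\Omega(\sqrt n)$ deterministic queries (Corollary 1).
- For $p\in\{1,\infty\}$, a deterministic reduction with diagonal weights achieves $\tilde O((n/\varepsilon)^{1/3})$. For $p=\infty$, a randomized one achieves $\tilde O((d/\varepsilon)^{1/3})$ (Theorem 3).
- For every $p\neq2$, a deterministic constant-factor approximation needs $\Omega(\min\{d,n^{|p-2|/(2p+|p-2|)}\})$ queries (Theorem 4).
- For $p=\infty$ and $n=d^{20}$, a randomized constant-factor approximation needs $\tilde\Omega(d^{1/4})$ queries, if it must tolerate inverse-polynomial solver error (Theorem 5).

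Our main technical result is an adversary for least squares queries (Theorem 1). It keeps two incompatible objects consistent with all its answers: a good solution, and a dual certificate that no good solution exists. It can answer a query with weight matrix $W$ after perturbing both, provided that the $W$-length of one perturbation times the $W^{-1}$-length of the other is large. For every $W$ there are such perturbations that are short in the norms of the regression problem.

The paper is organized as follows. Section 2 gives the model and two tools. Section 3 presents the adversary. Section 4 treats $\ell_1$ and $\ell_\infty$, Section 5 treats $\ell_p$, and Section 6 treats randomized reductions. Section 7 concludes. The proofs are in Appendices A through F.

## 2 Preliminaries

Throughout, $A$ has full column rank, $n\ge2d$, and $\varepsilon\in(0,1]$. The exponent dual to $p$ is $p^*$. For positive definite $W$, let $\|v\|_W^2=v^TWv$. We write $\Pi_F$ for the orthogonal projection onto a subspace $F$, $\mathbf 1_J$ for the indicator vector of a set $J$, and $\mathbf 1$ for the all-ones vector. Vector inequalities are entrywise. The notation $\tilde O$ hides powers of $\log(n/\varepsilon)$. Arithmetic is exact.

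**Definition 2 (Reduction).** A *reduction* receives $n$, $d$ and $b$, makes adaptive *queries*, and outputs $\hat x\in\mathbb R^d$. A query returns one of
$$Ax,\qquad A^Tc,\qquad (A^TWA)^{-1}g,$$
where the reduction chooses the vector $x$, $c$ or $g$ and the positive definite matrix $W$. All other computation is free.

Our algorithms use only diagonal $W$. They perform $O(n)$ arithmetic operations and elementary function evaluations per query.

**Fits.** The *fit* of $(W,c)$ over a subspace $V$ is the vector $v\in V$ minimizing $\|c-v\|_W$. It is characterized by $W(c-v)\perp V$. A fit over the range of $A$ takes three queries. A fit over $V+\mathrm{span}(b)$ takes two fits over $V$. The fit of $(W,c)$ over $V^\perp$ is $c-W^{-1}v$, where $v$ is the fit of $(W^{-1},Wc)$ over $V$.

**Two tools.** The first lemma says that a subspace of small codimension nearly contains most coordinate vectors. Its proof adapts the uniform sampling argument of Cohen et al. [10].

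**Lemma 1.** Let $Z\subseteq\mathbb R^n$ have codimension at most $k$, where $k\ge1$, and let $I\subseteq[n]$ have $|I|\ge40k$. Put $\rho=80k/|I|$. For at least $9/10$ of the indices $j\in I$, the space $Z$ contains a vector $e_j+t_j$, where $t_j$ is supported on $I\setminus\{j\}$, $\|t_j\|_\infty\le\rho$, and $\|t_j\|_2^2\le\rho$.

The second is a form of the ball acceleration theorem of Carmon et al. [6].

**Lemma 2.** Let $\mathcal S\subseteq\mathbb R^N$ be an affine space with direction $\mathcal L$, and let $\|\cdot\|=\|\cdot\|_D$ for a positive diagonal $D$. Let $\Phi(s)=\sum_i\phi_i(s_i)$ be $G$-Lipschitz on $\mathcal S$, where each $\phi_i''$ is continuous and positive. Suppose that, for given numbers $\rho_i>0$,

- $|h_i|\le\rho_i\|h\|$ for all $h\in\mathcal L$, and
- $\phi_i''$ varies by a factor of at most $e$ on each interval of length $\rho_i$.

Given $0<\eta\le G$ and a point $s_0\in\mathcal S$ within distance $R\ge1$ of a minimizer, one can minimize $\Phi$ over $\mathcal S$ to additive error $\eta$ with $O(R^{2/3}\log^4(2GR/\eta))$ diagonal fits over $\mathcal L$.

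Both lemmas are proved in Appendix A.

## 3 Main Technical Result: an Adversary for Least Squares

We construct a resisting oracle in the sense of Nemirovski and Yudin [19]. A fit reveals one vector in the range of $A$ and one vector orthogonal to that range. The adversary records these vectors.

**Definition 3 (State).** A *state* $(P,Q,y,z)$ consists of two subspaces and two vectors of $\mathbb R^n$ such that $P\perp Q$, $y\perp Q$ and $z\perp P$.

The answers given so far will be correct for every range $V$ with $P\subseteq V\subseteq Q^\perp$. Thus $y$ can still be placed in the range, while $z$ is orthogonal to every vector of the range that the reduction has seen. We do not require $y\perp z$.

### 3.1 Answering One Query

**Lemma 3.** Let $(P,Q,y,z)$ be a state with $\dim P+\dim Q\le n-3$, and let $(W,c)$ be given. There is a subspace $Z$ of codimension at most $2(\dim P+\dim Q+3)$ with the following property. Suppose that $\delta,\delta'\in Z$ are orthogonal and
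$$\|\delta\|_W\,\|\delta'\|_{W^{-1}}\ge2|\langle y,z\rangle|.\tag{1}$$
Then there is a vector $v$ such that, with $u=W(c-v)$,
$$(P+\mathrm{span}(v),\ Q+\mathrm{span}(u),\ y+\delta,\ z+\delta')$$
is a state. Moreover, $\langle y+\delta,z+\delta'\rangle=\langle y,z\rangle$.

### 3.2 Answering Many Queries

To satisfy (1), we give $\delta$ a large component in the upper half of the spectrum of $W$, and $\delta'$ a large component in the lower half. The next lemma controls the sum of many such perturbations.

**Definition 4.** A vector is *$(h,k)$-spiked* if it equals $h\mathbf 1_J+S$ with $|J|\le k$ and $\|S\|_\infty\le1$.

Fix $c_0=10^{-5}$.

**Lemma 4.** Let $h\ge1$, and let $m,T$ be positive integers with $hmT\le c_0n$. Suppose that at most $T$ pairs of subspaces $(Z_t,F_t)$ arrive adaptively, with $\mathrm{codim}\,Z_t\le14T$ and $\dim F_t\ge n/2$. One can respond to each pair with a vector $\delta_t\in Z_t$ satisfying $\|\Pi_{F_t}\delta_t\|_2\ge h\sqrt m/8$, so that $\sum_t\delta_t$ is $(h,mT)$-spiked.

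Combining the two lemmas gives the main theorem of this section.

**Theorem 1 (Adversary).** Let $d\ge2T+1$. Let $h,h'\ge1$ and positive integers $m,m'$ satisfy $hmT\le c_0n$ and $h'm'T\le c_0n$. Let $y_0,z_0\in\mathbb R^n$ and $a,a'\in\mathbb R$ satisfy
$$|aa'|\,hh'\sqrt{mm'}\ge128\,|\langle y_0,z_0\rangle|.\tag{2}$$
For every $b$ and every deterministic reduction making fewer than $T$ queries, there is a matrix $A$ with orthonormal columns on which the output $\hat x$ satisfies
$$y:=y_0+a\xi\in\mathrm{range}(A),\qquad z:=z_0+a'\xi'\perp A\hat x.$$
Here $\xi$ is $(h,mT)$-spiked, $\xi'$ is $(h',m'T)$-spiked, and both are orthogonal to $\mathbf 1$. Consequently, for every $p$,
$$\min_x\|Ax-b\|_p\le\|b-y\|_p,\qquad \|z\|_{p^*}\|A\hat x-b\|_p\ge\langle b,z\rangle.\tag{3}$$

The proofs for this section are in Appendix B.

**Remark.** The hard matrix has orthonormal columns, so it is perfectly conditioned in $\ell_2$.

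## 4 Applications to $\ell_1$ and $\ell_\infty$ Regression

### 4.1 The Lower Bound

**Theorem 2.** There is an absolute constant $c>0$ such that, for $p\in\{1,\infty\}$, every deterministic reduction that always returns a $(1+\varepsilon)$-approximation makes at least
$$\big\lfloor c\min\{d,\ (n/\varepsilon)^{1/3},\ \sqrt n\}\big\rfloor$$
queries on some input.

**Corollary 1 (Linear Programming).** Let $n=2d$. A deterministic reduction needs $\Omega(\sqrt n)$ queries to find $x$ with $Ax>0$. This holds even under the promise that some $Ax$ has all its entries between $1$ and $O(\sqrt n)$.

The proofs are in Appendix C.

**Remarks.**

- The Newton system of any barrier $F(Ax)$ has the form $A^TWA$ with $W=\nabla^2F$. Corollary 1 therefore covers barriers that are not separable, as well as higher-order corrections and methods that follow no central path, as long as they access $A$ only through queries.
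- For $n\ge d^3$, Theorem 2 gives $\Omega(d)$, which is the cost of reading the whole matrix. For $p=\infty$ and constant $\varepsilon$, randomized reductions use $\tilde O(d^{1/3})$ queries [16]. So randomization is provably needed to exploit $n\gg d$ in this model.

### 4.2 A Faster Algorithm

Theorem 2 suggests that the known dependence $\varepsilon^{-2/3}$ can be improved. We show that it can.

We minimize $\|r\|_\infty$ over an affine space $\mathcal A\subseteq\mathbb R^n$ with direction $V$; the $\ell_1$ problem will follow by duality. Let $t^*$ be the optimum, and let $r_0$ be the point of $\mathcal A$ of least $\ell_2$ norm. If $r_0=0$ we are done. Otherwise scale so that $\|r_0\|_\infty=1$, which gives $n^{-1/2}\le t^*\le1$.

Put $N=2n$, and let
$$\mathcal S=\{(t\mathbf 1-r,\ t\mathbf 1+r): r\in\mathcal A,\ t\in\mathbb R\}$$
be the space of slack vectors. Let $\mathcal L$ be its direction, and let $t(s)$ be the mean of the entries of $s$. A diagonal fit over $\mathcal L$ takes two diagonal fits over $V$, since for fixed $t$ it is a fit over $V$ whose target is affine in $t$. Define the level sets
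$$\mathcal P_\gamma=\{s\in\mathcal S: s\ge0,\ t(s)\le t^*+\gamma\}.$$

**Definition 5.** Let $\sigma\in\mathcal P_\gamma$ have all entries at least $\gamma/4$.

- For a probability vector $\omega$, the point $\sigma$ is a *$\gamma$-center for $\omega$* if $\sum_i\omega_is_i/\sigma_i\le160$ for all $s\in\mathcal P_\gamma$.
- For a positive diagonal $D$, the pair $(\sigma,D)$ is a *$\gamma$-rounding of radius $R$* if $|h_i|\le\sigma_i\|h\|_D$ for all $h\in\mathcal L$ and all $i$, and $\|s\|_D\le R$ for all $s\in\mathcal P_\gamma$.

Relative to a center, the slacks of a point of $\mathcal P_\gamma$ have mean $O(1)$ and maximum $O(1/\varepsilon)$. Their mean square is therefore $O(1/\varepsilon)$, whereas the bound on the maximum alone would give $O(1/\varepsilon^2)$. This is the source of the improvement. The next two lemmas let us maintain a center as $\gamma$ decreases. In both, $\varepsilon t^*/4\le\gamma\le2$.

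**Lemma 5.** Given a $\gamma$-rounding of radius $R\ge1$ and a probability vector $\omega$ with entries at least $1/(2N)$, a $(\gamma/2)$-center for $\omega$ can be computed with $\tilde O(R^{2/3})$ diagonal fits.

**Lemma 6.** A $\gamma$-center for the uniform vector gives a $\gamma$-rounding of radius $O(\sqrt{n/\varepsilon})$. With high probability, a $\gamma$-rounding of radius $\tilde O(\sqrt{\dim\mathcal L/\varepsilon})$ can be computed from $\tilde O(1)$ diagonal fits and $\gamma$-centers for $O(\log N)$ adaptively chosen vectors $\omega$, each with entries at least $1/(2N)$.

> **RoundAndCenter**$(\mathcal A,\varepsilon)$
>
> 1. Set $\gamma=2$. The point $(2\cdot\mathbf 1-r_0,\ 2\cdot\mathbf 1+r_0)$ is a $\gamma$-center for every $\omega$.
> 2. Build a $\gamma$-rounding $(\sigma,D)$ from $\gamma$-centers, using Lemma 6.
> 3. If $\gamma\le\varepsilon\,t(\sigma)/2$, return the point of $\mathcal A$ underlying $\sigma$.
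> 4. Halve $\gamma$ and return to Step 2. Obtain the centers needed there from $(\sigma,D)$, using Lemma 5.

**Theorem 3.** For $p\in\{1,\infty\}$, a deterministic reduction with diagonal weights computes a $(1+\varepsilon)$-approximation with $\tilde O((n/\varepsilon)^{1/3})$ queries. For $p=\infty$, a randomized reduction with diagonal weights does so, with high probability, with $\tilde O((d/\varepsilon)^{1/3})$ queries.

The proofs are in Appendix D. Since $d$ products reveal $A$, and path following uses $O(\sqrt n\log(n/\varepsilon))$ solves [20], we obtain the following.

**Corollary 2.** For $p\in\{1,\infty\}$ and $n\ge2d$, the optimal number of queries of a deterministic $(1+\varepsilon)$-approximation is $\tilde\Theta(\min\{d,(n/\varepsilon)^{1/3},\sqrt n\})$.

**Remark.** For $\ell_1$ regression with $n\gg d$, one can first sample $\tilde O(d/\varepsilon^2)$ rows [11]. Theorem 3 then uses $\tilde O(d^{1/3}/\varepsilon)$ solves on the sample.

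## 5 Extensions to $\ell_p$

Let $\theta=|1/2-1/p|$. A single unweighted fit gives an $n^\theta$-approximation. The adversary shows that improving this factor by a power of $n$ costs polynomially many queries, or else $\Omega(d)$.

**Theorem 4.** There is an absolute constant $c>0$ such that, for all $p\in[1,\infty]$ and $K\ge1$, every deterministic reduction that always returns a $K$-approximation for $\ell_p$ regression makes at least
$$\big\lfloor c\min\{d,\ (n^\theta/K)^{1/(1+\theta)}\}\big\rfloor$$
queries on some input.

The proof is in Appendix E.

**Remark.** We have $\theta/(1+\theta)=|p-2|/(2p+|p-2|)$, which is the exponent of Adil et al. [1]. For fixed $1<p<\infty$, their algorithm reaches high precision with only logarithmic overhead. Theorem 4 shows that its exponent is needed even for a constant factor.

## 6 Randomized Reductions

The adversary of Section 3 depends on the queries, so it does not apply to randomized reductions. For these we prove a weaker polynomial bound by a different method.

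Call a solver *$\eta$-accurate* if, in place of $x=(A^TWA)^{-1}g$, it returns some $\tilde x$ with $\|\tilde x-x\|_{A^TWA}\le\eta\|x\|_{A^TWA}$. The solver may be randomized. Products remain exact.

**Theorem 5.** Fix $K\ge1$. Let $d$ be large, $n=d^{20}$ and $0<\eta\le1/2$. Suppose that a randomized reduction returns a $K$-approximation for $\ell_\infty$ regression with probability at least $2/3$, for every input and every $\eta$-accurate solver. Then its worst-case number of queries is
$$\Omega_K\!\left(\frac{(d/\log d)^{1/4}}{\log(1/\eta)}\right).$$

The proof is in Appendix F. It hides a chain of directions in a small fraction of the rows of a Gaussian matrix. Each link of the chain is statistically invisible until the previous link has been found.

## 7 Conclusion

For deterministic reductions, we have determined the number of least squares solves needed for $\ell_1$ and $\ell_\infty$ regression, up to factors logarithmic in $n/\varepsilon$. We have also shown that the known exponent for $\ell_p$ regression is optimal. These are bounds on black-box access to $A$. They do not constrain algorithms that exploit its entries, such as graph algorithms.

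The randomized exponent remains open. For $\ell_\infty$ regression at constant accuracy, our bounds leave a gap between $d^{1/4}$ and $d^{1/3}$. We have no randomized lower bound when $n=O(d)$. It is also open whether $\tilde O((d/\varepsilon)^{1/3})$ solves suffice for $\ell_1$ regression when $n\gg d$.

## Appendix A. Proofs of the Technical Lemmas

### A.1 Proof of Lemma 1

For $G\subseteq I$ with $|G|=40k$, let $\Pi^G$ be the orthogonal projection onto $Z\cap\mathbb R^G$. This space has codimension at most $k$ in $\mathbb R^G$, so $\sum_{j\in G}(1-\Pi^G_{jj})\le k$. Say that $G$ *serves* $j\in G$ if $\Pi^G_{jj}\ge1/2$. Each $G$ serves all but at most $2k$ of its members, which is a $1/20$ fraction. By Markov's inequality, at least $9/10$ of the indices $j\in I$ are served by at least half of the sets that contain them.

Fix such a $j$. If $G$ serves $j$, put $t^G=\Pi^Ge_j/\Pi^G_{jj}-e_j$. Then $e_j+t^G\in Z$, the vector $t^G$ is supported on $G\setminus\{j\}$, and $\|t^G\|_2^2=1/\Pi^G_{jj}-1\le1$.

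Let $t_j=\mathbf E\,t^G$, where $G$ is uniform among the sets serving $j$. Each $i\ne j$ lies in $G$ with probability at most $2(40k-1)/(|I|-1)\le\rho$. Hence $|t_j(i)|\le\rho$. By Cauchy–Schwarz, $t_j(i)^2\le\rho\,\mathbf E\,t^G(i)^2$. Summing over $i$ finishes the proof. ∎

### A.2 Proof of Lemma 2

All inner products in this proof are those of $\|\cdot\|$. Let $\hat s$ be the minimizer. Put $\tau=R^{-2/3}$ and $\zeta=\min\{\tau\eta/(2G),\,1/(300R)\}$.

**A local step.** For $y\in\mathcal S$, define $\Phi_y$ by continuing each $\phi_i$ outside $[y_i-\rho_i,y_i+\rho_i]$ by its second-order Taylor polynomial at the nearer endpoint. Let $h_\lambda$ minimize $\Phi_y(y+h)+\lambda\|h\|^2/2$ over $h\in\mathcal L$. Then $\|h_\lambda\|\le G/\lambda$.

The Hessian of this objective is everywhere within a factor $e$ of a fixed diagonal matrix. Gradient descent preconditioned by that matrix computes $h_\lambda$ to error $\zeta$ with $O(\log(2+G/(\lambda\zeta)))$ diagonal fits.

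For $\lambda'<\lambda$, monotonicity of the gradient and Cauchy–Schwarz give
$$(\lambda\|h_\lambda\|-\lambda'\|h_{\lambda'}\|)(\|h_\lambda\|-\|h_{\lambda'}\|)\le0.$$
Hence $\|h_{\lambda/2}\|\le2\|h_\lambda\|$.

Start at $\lambda=4G$. Halve $\lambda$ until the computed vector $\tilde h$ has norm at least $0.4$, or until $\lambda\le\eta/(2R)$. The final $h=h_\lambda$ has $\|h\|\le1$, and either $\|h\|\ge1/3$ or $\lambda\le\eta/(2R)$. Since $\|h\|\le1$, the gradients of $\Phi$ and $\Phi_y$ agree at $y+h$. By convexity,
$$\Phi(w)\ge\Phi(y+h)+\lambda\|h\|^2-\lambda\langle h,w-y\rangle\qquad\text{for all }w\in\mathcal S.\tag{4}$$

**The outer loop.** Suppose we are given a number $f\ge\Phi(\hat s)$. Start with $x=z=s_0$. Repeatedly take a local step at $y=(1-\tau)x+\tau z$. If
$$\Phi(y+\tilde h)\le(1-\tau)\Phi(x)+\tau(f+\eta),$$
*accept* the step and set $x\leftarrow y+\tilde h$. Otherwise *reject* it and set $z\leftarrow z+\tilde h/\tau$. After $\lceil\tau^{-1}\ln(GR/\eta)\rceil$ acceptances, $\Phi(x)\le f+2\eta$.

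Consider a rejection, and assume inductively that $\|\hat s-z\|\le R$. The point $w=(1-\tau)x+\tau\hat s$ satisfies $\Phi(y+h)>\Phi(w)+\tau\eta/2$. By (4),
$$\lambda\tau\langle h,\hat s-z\rangle>\lambda\|h\|^2+\tau\eta/2.$$
This implies $\lambda>\eta/(2R)$, so $\|h\|\ge1/3$. It also implies that adding $h/\tau$ to $z$ decreases $\|\hat s-z\|^2$ by at least $\|h\|^2/\tau^2\ge1/(9\tau^2)$. With $\tilde h$ in place of $h$, the decrease is still at least $1/(10\tau^2)$. So there are at most $10\tau^2R^2=10R^{2/3}$ rejections.

Thus a run of $O(R^{2/3}\log(2GR/\eta))$ local steps either finds a value at most $f+2\eta$ or proves that $f<\Phi(\hat s)$. Bisection on $f\in[\Phi(s_0)-GR,\ \Phi(s_0)]$ gives error at most $5\eta$. Rescaling $\eta$ finishes the proof. ∎

## Appendix B. Proof of Theorem 1 (Adversary)

### B.1 Proof of Lemma 3

Put $R=W^{1/2}$ and $g=\langle y,z\rangle$. Define
$$E=RP+R^{-1}Q+\mathrm{span}(Rc,\,Ry,\,R^{-1}z),\qquad Z=\{\delta: R\delta\perp E\text{ and }R^{-1}\delta\perp E\}.$$
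The codimension of $Z$ is as claimed, and $Z$ is orthogonal to $P$, $Q$, $y$ and $z$. So $y'=y+\delta$ and $z'=z+\delta'$ satisfy $y'\perp Q$, $z'\perp P$ and $\langle y',z'\rangle=g$.

The spaces $RP$ and $R^{-1}Q$ are orthogonal. Let $H$ be the orthogonal complement of their sum. Let $\bar c,\bar y,\bar z$ be the projections onto $H$ of $Rc$, $Ry'$ and $R^{-1}z'$. Since $Ry'\perp R^{-1}Q$ and $R^{-1}z'\perp RP$, we have $\langle\bar y,\bar z\rangle=g$.

Because $H^\perp\subseteq E$, we have $\bar c\in E$. For the same reason, the components of $\bar y$ and $\bar z$ orthogonal to $E$ are $R\delta$ and $R^{-1}\delta'$. These two components are orthogonal to each other. Hence, for all real $\lambda$ and $\mu$,
$$\begin{aligned}
\|\lambda\bar y+\mu\bar z\|_2^2&=\|\lambda\bar y-\mu\bar z\|_2^2+4\lambda\mu g\\
&=\|\Pi_E(\lambda\bar y-\mu\bar z)\|_2^2+\lambda^2\|\delta\|_W^2+\mu^2\|\delta'\|_{W^{-1}}^2+4\lambda\mu g\\
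&\ge\|\Pi_E(\lambda\bar y-\mu\bar z)\|_2^2,
\end{aligned}$$
where the last step uses (1). It follows that
$$|\langle\bar c,\lambda\bar y-\mu\bar z\rangle|\le\|\bar c\|_2\,\|\lambda\bar y+\mu\bar z\|_2.$$

So $\lambda\bar y+\mu\bar z\mapsto\langle\bar c,\lambda\bar y-\mu\bar z\rangle$ is a well-defined linear functional of norm at most $\|\bar c\|_2$. Represent it by a vector in $\mathrm{span}(\bar y,\bar z)$. Since $\dim H\ge3$, we can add an orthogonal component to obtain $w\in H$ with
$$\|w\|_2=\|\bar c\|_2,\qquad\langle w,\bar y\rangle=\langle\bar c,\bar y\rangle,\qquad\langle w,\bar z\rangle=-\langle\bar c,\bar z\rangle.$$

Define $v$ and $u$ by
$$Rv=\Pi_{RP}Rc+\tfrac12(\bar c+w),\qquad R^{-1}u=\Pi_{R^{-1}Q}Rc+\tfrac12(\bar c-w).$$
The right-hand sides add to $Rc$, so $u=W(c-v)$. By construction, $v\perp Q$ and $u\perp P$. The three conditions on $w$ give, in order, $u\perp v$, $u\perp y'$ and $v\perp z'$. These are all the conditions for the new state. ∎

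### B.2 Proof of Lemma 4

After $t$ steps we maintain the sum in the form $h\mathbf 1_J+S$, where
$$|J|\le mt,\qquad\|S\|_\infty\le1,\qquad\|S\|_2^2\le2hmt.$$
As in constructive discrepancy [18], we freeze coordinates that have become large. Let $I=\{i:|S_i|\le1/2\}$. Its complement has at most $8hmT$ elements, so $|I|\ge0.99n$.

Given the next pair $(Z,F)$, apply Lemma 1 to $Z\cap S^\perp$ and $I$, with $k=15T$. Then $\rho\le1250T/n$, so $hm\rho\le1/64$.

The numbers $\|\Pi_Fe_j\|_2^2$ lie in $[0,1]$ and sum to at least $n/2$. Hence at least $n/3$ of them are at least $1/4$. Discard the indices outside $I$, those in $J$, and those for which Lemma 1 fails. At least $n/5\ge m$ indices remain. Choose $m$ of them.

With random signs on the chosen indices, $\mathbf E\|\Pi_F\sum_j\pm e_j\|_2^2\ge m/4$. Fix signs that achieve this. One of the two sign classes, call it $J'$, satisfies $\|\Pi_F\mathbf 1_{J'}\|_2\ge\sqrt m/4$. Respond with
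$$\delta=h\sum_{j\in J'}(e_j+t_j).$$
Since $\|\sum_{j\in J'}t_j\|_2\le m\sqrt\rho\le\sqrt m/8$, we have $\|\Pi_F\delta\|_2\ge h\sqrt m/8$.

Replace $J$ by $J\cup J'$, and replace $S$ by $S'=S+h\sum_{j\in J'}t_j$. Only coordinates in $I$ change, each by at most $hm\rho\le1/2$. Thus $\|S'\|_\infty\le1$. Since $e_j+t_j\perp S$ and $j\in I$, we have $\langle S,t_j\rangle=-S_j\le1/2$. Therefore
$$\|S'\|_2^2\le\|S\|_2^2+hm+h^2m^2\rho\le\|S\|_2^2+2hm.\qquad∎$$

### B.3 Main Proof

Treat the output as one more query, for the product $A\hat x$. There are then at most $T$ queries. Start from the state $(\{0\},\{0\},y_0,z_0)$, and run two copies of Lemma 4, with parameters $(h,m)$ and $(h',m')$. We also maintain a linear isometry $U$ from a subspace $X\subseteq\mathbb R^d$ onto $P$. There are two operations.

*Defining $U$ on a vector $x$.* If $x\notin X$, choose a unit vector orthogonal to $P$, $Q$ and $z$, and add it to $P$. Extend $U$ by mapping the normalized vector $\Pi_{X^\perp}x$ to it.

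*Fitting $(W,c)$.* Let $\lambda$ be a median eigenvalue of $W$. Let $F$ and $F'$ be spanned by the eigenvectors with eigenvalue at least $\lambda$ and at most $\lambda$, respectively. Both have dimension at least $n/2$. Take $Z$ from Lemma 3.

Give $(Z\cap\mathbf 1^\perp,F)$ to the first copy of Lemma 4, obtaining $\delta$. Give $(Z\cap\mathbf 1^\perp\cap\delta^\perp,F')$ to the second copy, obtaining $\delta'$. By (2),
$$\|a\delta\|_W\|a'\delta'\|_{W^{-1}}\ge|aa'|\,\|\Pi_F\delta\|_2\|\Pi_{F'}\delta'\|_2\ge\frac{|aa'|hh'\sqrt{mm'}}{64}\ge2|\langle y_0,z_0\rangle|.$$
The product $\langle y,z\rangle$ never changes, so Lemma 3 applies to $a\delta$ and $a'\delta'$. It gives $v$ and a new state. Extend $U$ arbitrarily to an isometry onto the new $P$.

We answer the queries as follows.

- For $Ax$, define $U$ on $x$ and return $Ux$.
- For $A^Tc$, fit $(I,c)$ and return $U^{-1}v$.
- For $(A^TWA)^{-1}g$, define $U$ on $g$, fit $(W,W^{-1}Ug)$, and return $U^{-1}v$.

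Throughout, $\dim P\le2T<d$ and $\dim Q\le T$. So the extensions exist, and the subspaces given to Lemma 4 have codimension at most $6T+8\le14T$.

At the end, choose a $d$-dimensional space $V$ with $P+\mathrm{span}(y)\subseteq V\subseteq Q^\perp$. Extend $U$ to an isometry $A:\mathbb R^d\to V$. Each fitted vector $v$ lies in $V$ and has $W(c-v)\perp V$, so it is the true fit over $V$. That is, $v=A(A^TWA)^{-1}A^TWc$. Since $A^TA=I$, every answer is correct for $A$.

Finally, $y\in V$ and $A\hat x\in P\perp z$. The vectors $\xi$ and $\xi'$ are the sums of the responses of the two copies of Lemma 4. Hölder's inequality gives (3). ∎

## Appendix C. Proof of Theorem 2 and Corollary 1

For $\varepsilon>1/8$, the claim follows from Theorem 4 with $K=2$. So assume $\varepsilon\le1/8$. Let $T$ be the claimed bound, and assume $T\ge1$. For small $c$ we have $d\ge2T+1$ and $T\le c_0n$. Put
$$B=\lfloor c_0n/T\rfloor\ge\frac{c_0n}{2T},\qquad H=\min\Big\{B,\frac1{8\varepsilon}\Big\},\qquad\kappa=\frac1{4H}.$$
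Then $H\ge1$ and $2\varepsilon\le\kappa\le1/4$.

We use the parameter pairs $(B,1)$ and $(H,\lfloor B/H\rfloor)$ in Theorem 1. Call the resulting spiked vectors $\alpha$ and $\beta$, respectively. Both have zero sum, and
$$\mathbf 1+\alpha\ge0,\qquad0\le\mathbf 1+\beta\le3H\,\mathbf 1.$$

**The case $p=\infty$.** Take
$$b=\mathbf 1,\qquad y=2\kappa\mathbf 1+\kappa\beta,\qquad z=\mathbf 1+\alpha.$$
The entries of $y$ lie in $[\kappa,1]$, so the optimum is at most $1-\kappa$. Also $\langle b,z\rangle=\|z\|_1=n$. By (3), the output has cost at least $1$, which exceeds $(1+\varepsilon)(1-\kappa)$.

**The case $p=1$.** Take
$$b=(1+3\kappa)\mathbf 1,\qquad y=3\kappa\mathbf 1-\alpha,\qquad z=(1-\kappa)\mathbf 1-\kappa\beta.$$
The optimum is at most $\|\mathbf 1+\alpha\|_1=n$. Also $\|z\|_\infty\le1$. By (3), the output has cost at least
$$(1+3\kappa)(1-\kappa)n\ge(1+\kappa)n>(1+\varepsilon)n.$$

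**Checking condition (2).** In both cases, $|aa'|=\kappa$ and $|\langle y_0,z_0\rangle|\le3\kappa n$. Since $H\sqrt{\lfloor B/H\rfloor}\ge\sqrt{BH/2}$, it suffices that $B^3H\ge2\cdot384^2n^2$. By the definition of $H$, this asks that $B^4\ge Cn^2$ and $B^3\ge C\varepsilon n^2$ for an absolute constant $C$. Both hold when $T\le c\sqrt n$ and $T\le c(n/\varepsilon)^{1/3}$, with $c$ small enough. This proves Theorem 2.

For Corollary 1, use the $\ell_\infty$ construction with $\varepsilon=n^{-1/2}$. The vector $y/\kappa$ lies in the range of $A$ and has entries in $[1,4H]$, where $H=O(\sqrt n)$. The vector $A\hat x$ is orthogonal to the nonzero vector $z\ge0$, so it is not strictly positive. ∎

## Appendix D. Proof of Theorem 3

We use throughout that each $s\in\mathcal P_\gamma$ has entries at most $2(t^*+\gamma)=O(\gamma/\varepsilon)$.

### D.1 Proof of Lemma 5

Put $\Gamma=80N$, $M=8\ln\Gamma$ and $\mu=\gamma/16$. Define
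$$g(u)=\frac\pi2-\arctan u+\frac{\Gamma}{1+\Gamma e^{Mu}}.$$
This function is positive, decreasing, and at most $\pi+\Gamma$. Writing $u_+=\max\{u,0\}$, it satisfies
$$g(u)\ge\frac1{1+u_+},\qquad ug(u)\le2,\qquad g(-1/8)\ge\frac\Gamma2,\qquad|g''|\le M|g'|.\tag{5}$$
Let $\psi$ be an antiderivative of $-g$, and consider
$$\Phi(s)=\frac{t(s)}\mu+\sum_i\omega_i\,\psi(s_i/\sigma_i).$$

**Locating the minimizer.** For $s\in\mathcal S$, put $u_i=s_i/\sigma_i$. Then
$$\langle\nabla\Phi(s),s-\sigma\rangle=\frac{t(s)-t(\sigma)}\mu+\sum_i\omega_i\,g(u_i)(1-u_i).\tag{6}$$
Each factor $g(u_i)(1-u_i)$ is at least $-2$. So (6) is positive when $t(s)>t(\sigma)+2\mu$.

Suppose instead that $\min_iu_i=-\delta\le-1/8$. The point $\sigma+(s-\sigma)/(1+\delta)$ is nonnegative, so its mean is at least $t^*$. Hence $t(s)-t(\sigma)\ge-(1+\delta)\gamma$. Since $\omega_i\Gamma/2\ge20$, expression (6) is at least $(1+\delta)(20-16)-2>0$.

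It follows that $\Phi$ has a minimizer $\hat s$ over $\mathcal S$ in the compact set where $s\ge-\sigma/8$ and $t(s)\le t(\sigma)+2\mu$.

**The dual vector.** Put $\hat u_i=\hat s_i/\sigma_i$ and $q_i=\mu\omega_ig(\hat u_i)/\sigma_i>0$. Optimality and (5) give
$$\langle q,h\rangle=t(h)\quad\text{for all }h\in\mathcal L,\qquad\langle q,\hat s\rangle\le2\mu=\gamma/8.\tag{7}$$
Take $h=\hat s-s^*$, where $s^*\ge0$ is an optimal slack vector. This gives $t(\hat s)\le t^*+\gamma/8$. So the nonnegative point $\bar s=(8\hat s+\sigma)/9$ lies in $\mathcal P_\gamma$. From $t(\bar s)\ge t^*$ we get $t(\hat s)\ge t^*-\gamma/8$. Therefore every $s\in\mathcal P_\gamma$ satisfies
$$\langle q,s\rangle=t(s)-t(\hat s)+\langle q,\hat s\rangle\le5\gamma/4=20\mu.\tag{8}$$

**Computing the minimizer.** Apply Lemma 2 with $s_0=\sigma$, the norm $M\|\cdot\|_D$, and $\rho_i=\sigma_i/M$. Its hypotheses follow from Definition 5 and (5), with $G=O(n+1/\varepsilon)$. The distance to the minimizer is
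$$M\|\hat s-\sigma\|_D=\tfrac98M\|\bar s-\sigma\|_D\le\tfrac94MR.$$

We have $|\hat u_i|=O(1/\varepsilon)$ and $\psi''(u)\ge1/(1+u^2)$. Hence, for $s\in\mathcal S$ and every $i$,
$$\Phi(s)-\Phi(\hat s)=\Omega(\varepsilon^2/N)\cdot\min\{1,|u_i-\hat u_i|^2\}.$$
So $\tilde O(R^{2/3})$ fits give a point $\tilde s\in\mathcal S$ for which $\|\tilde s-\hat s\|_\infty/\gamma$ is smaller than any prescribed inverse polynomial in $n/\varepsilon$. In particular, we may assume $\|\tilde s-\hat s\|_\infty\le\gamma/100$.

**The new center.** Since $\mathbf 1\in\mathcal L$, the point
$$\sigma'=\tfrac34\tilde s+\tfrac14\sigma+\tfrac\gamma8\mathbf 1$$
lies in $\mathcal S$. Its mean satisfies
$$t(\sigma')\le t^*+\tfrac34\big(\tfrac18+\tfrac1{100}\big)\gamma+\tfrac14\gamma+\tfrac18\gamma\le t^*+\gamma/2.$$
Also $\tilde s\ge\hat s_+-\sigma/8-\sigma/25$, which gives
$$\sigma'_i\ge\frac\gamma8+\frac{\sigma_i(1+(\hat u_i)_+)}8.$$
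Thus $\sigma'_i\ge\gamma/8$. By (5), $\omega_i/\sigma'_i\le8q_i/\mu$. By (8), $\sum_i\omega_is_i/\sigma'_i\le160$ for all $s\in\mathcal P_\gamma$, and hence for all $s\in\mathcal P_{\gamma/2}$. ∎

### D.2 Proof of Lemma 6

If $\sigma$ is a $\gamma$-center for $\omega$, then every $s\in\mathcal P_\gamma$ satisfies
$$\sum_i\omega_i(s_i/\sigma_i)^2\le160\max_i(s_i/\sigma_i)=O(1/\varepsilon).\tag{9}$$
For uniform $\omega$, the first claim follows with $D=\mathrm{diag}(\sigma_i^{-2})$.

For the second claim, let $m=\dim\mathcal L$ and start with $I=[N]$. In round $k$, let $\omega$ be the average of the uniform distributions on $[N]$ and on $I$. Obtain a $\gamma$-center $\sigma^k$ for $\omega$, and put
$$D^k=\mathrm{diag}\big(\omega_i/(\sigma^k_i)^2\big),\qquad\ell_i=\max_{0\ne h\in\mathcal L}\frac{(h_i/\sigma^k_i)^2}{\|h\|_{D^k}^2}.$$
The numbers $\omega_i\ell_i$ are the diagonal entries of the orthogonal projection onto $(D^k)^{1/2}\mathcal L$, so they sum to $m$. Hence $\ell_i\le4m$ for at least half of the indices in $I$.

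Applying this projection to a vector is one diagonal fit. Applying it to $O(\log(n/\varepsilon))$ Gaussian vectors estimates every $\ell_i$ within a factor $2$, with high probability, as in [9, 13]. Remove from $I$ the indices whose estimate is at most $8m$. At least half of $I$ is removed, and every removed index has $\ell_i\le16m$.

After $k_0=O(\log N)$ rounds, $I$ is empty. Put
$$\sigma=\frac1{k_0}\sum_k\sigma^k,\qquad D=16mk_0^2\sum_kD^k.$$
By convexity, $\sigma\in\mathcal P_\gamma$ and its entries are at least $\gamma/4$. If $i$ was removed in round $k$, then for all $h\in\mathcal L$,
$$|h_i|\le4\sqrt m\,\sigma^k_i\|h\|_{D^k}\le\sigma_i\|h\|_D.$$
By (9), $\|s\|_D^2=O(mk_0^3/\varepsilon)$ on $\mathcal P_\gamma$. ∎

### D.3 Main Proof

The initial point has entries in $[1,3]$ and mean $2$. Points of $\mathcal P_2$ have entries at most $6$. So the initial point is a $2$-center for every $\omega$.

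Since $t(\sigma)\ge t^*$, every value of $\gamma$ that is used is at least $\varepsilon t^*/4$. There are therefore $O(\log(n/\varepsilon))$ phases. By Lemmas 5 and 6, each phase takes $\tilde O((n/\varepsilon)^{1/3})$ fits, or $\tilde O((\dim\mathcal L/\varepsilon)^{1/3})$ fits with randomization.

At termination, $t(\sigma)\le t^*+\varepsilon t(\sigma)/2$. So the returned point $r$ satisfies $\|r\|_\infty\le t(\sigma)\le(1+\varepsilon)t^*$. For $\ell_\infty$ regression, take $\mathcal A=b+\mathrm{range}(A)$, so that $\dim\mathcal L=d+1$. One more least squares solve recovers $\hat x$.

For $\ell_1$ regression, we may assume $b\notin\mathrm{range}(A)$. Take
$$\mathcal A=\{r:A^Tr=0,\ \langle b,r\rangle=1\},$$
with $b$ scaled so that $\|r_0\|_\infty=1$. By duality, the regression optimum is $1/t^*$. Here $V^\perp=\mathrm{range}(A)+\mathrm{span}(b)$, so a diagonal fit over $V$ takes $O(1)$ queries, by Section 2.

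Run the algorithm. At termination, $\gamma\le\varepsilon t^*$. Perform the minimization of Appendix D.1 once more with the final rounding. Let $z$ be the first half of $q$ minus the second half. By (7), $\sum_iq_i=1$ and $z\perp V$. Hence $\|z\|_1\le1$ and $z=\beta b-Ax$ for some $\beta$ and $x$. For $r\in\mathcal A$,
$$\beta=\langle z,r\rangle=t(\hat s)-\langle q,\hat s\rangle\ge t^*-\gamma/4\ge(1-\varepsilon/4)t^*.$$
So $x/\beta$ is a $(1+\varepsilon/3)$-approximation.

The algorithm knows $\tilde s$ rather than $\hat s$. This determines $z$ to any prescribed inverse-polynomial $\ell_2$ error, and projecting onto $V^\perp$ does not increase that error. Since $\|r_0\|_2\le\sqrt n$ and $t^*\ge n^{-1/2}$, the resulting vector gives a $(1+\varepsilon)$-approximation. ∎

## Appendix E. Proof of Theorem 4

Let $T\ge1$ be the claimed bound, and put $B=\lfloor c_0n/T\rfloor$. For small $c$ we have $d\ge2T+1$ and $B\ge c_0n/(2T)$. Let $r=\min\{p,p^*\}$, so that $1/r=1/2+\theta$ and $1/r^*=1/2-\theta$.

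The parameters $(B,1)$ produce a vector whose $\ell_r$ norm is at most $BT^{1/r}+n^{1/r}$. This is at most $CBT^{1/r}$ for an absolute constant $C$, because $(n/T)^{1/r}\le n/T$. The parameters $(1,B)$ produce a vector whose $\ell_{r^*}$ norm is at most $2n^{1/r^*}$. If $p\le2$, use the first pair for $\xi$ and the second for $\xi'$. Otherwise exchange them.

Take $b=y_0=z_0=e_1$. Use the two norm bounds to choose $a$ and $a'$ so that $\|a\xi\|_p\le1/(4K)$ and $\|a'\xi'\|_{p^*}\le1/2$. The left side of (2) is then
$$\frac{B^{3/2}}{16CK\,BT^{1/r}n^{1/r^*}}=\Omega\Big(\frac{n^\theta}{KT^{1+\theta}}\Big).$$
This is at least $128$ when $c$ is small enough. By (3), the optimum is at most $1/(4K)$, while the output has cost at least $(1/2)/(3/2)=1/3$. ∎

## Appendix F. Proof of Theorem 5

Call $Ax$ a *right product* and $A^Ty$ a *left product*. Let $T=\lfloor c(d/\log d)^{1/4}\rfloor$, where $c$ is a small constant depending on $K$.

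### F.1 From Solves to Products

We implement the solver by sketching and preconditioning [3, 21]. Let $H=A^TWA$. With $O(d)$ left products, compute a Gaussian sketch of $W^{1/2}A$. With probability at least $1-e^{-d}$, its Gram matrix $\tilde H$ is such that $I-\tilde H^{-1}H$ contracts the $H$-norm by a factor $2$. Then $\lceil\log_2(1/\eta)\rceil$ steps of
$$x\leftarrow x+\tilde H^{-1}(g-Hx),$$
starting at $0$, give an $\eta$-accurate answer. Each step uses one right and one left product. On the failure event, an accurate solver can return the exact answer instead, which changes success probabilities by $o(1)$.

So it suffices to give a distribution on inputs on which every deterministic algorithm with $T-1$ right products and $O(dT)$ left products succeeds with probability $o(1)$. We regard its output $\hat x$ as the vector of a $T$-th right product. The total number of products is at most $d^2$.

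### F.2 A Hiding Lemma

The next lemma combines Gaussian conditioning, as in [4, 22], with the second-moment argument for sparse mixtures [15].

**Lemma 7.** Let $\nu=d^2/n$. Fix at most $T$ vectors $m_j\in\mathbb R^d$ of norm at most $\sqrt d$. Let $M$ have at most $n$ independent rows. Each row equals $m_j$ with probability at most $2\nu$ for each $j$, and is zero otherwise. Let $G$ be an independent standard Gaussian matrix, and let $B$ be fixed.

Consider an algorithm making at most $d^2$ products. Suppose that the span $X$ of its right query vectors always satisfies $\|\Pi_Xm_j\|_2\le1$ for all $j$. Then its transcripts on $B+G$ and on $B+G+M$ have total variation distance $O(d^{-3})$.

*Proof.* We may assume that $B=0$, and that the right and left query vectors form orthonormal systems, with spans $X$ and $Y$. Given $M$ and the past, the block $\Pi_{Y^\perp}G\,\Pi_{X^\perp}$ is a fresh Gaussian block. The answer to a new right query $x$ therefore consists of a known component in $Y$ and the component $\Pi_{Y^\perp}(Mx+\text{fresh noise})$. The same holds for left queries.

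So it suffices to treat a model in which the answers are $Mx$ and $M^Ty$ plus independent standard Gaussian noise. We compare three experiments in that model.

- In Experiment 0, all answers are pure noise.
- In Experiment 1, only the right answers involve $M$.
- In Experiment 2, both kinds of answers involve $M$.

In Experiment 1, the rows of $M$ remain independent given the transcript. Let $p_i$ be the posterior probability that row $i$ is nonzero, viewed as a function of the transcript. Then $p_i\le4\nu\sum_jL_{ij}$, where
$$L_{ij}=\exp\sum_k\Big(\langle m_j,x_k\rangle a_{ki}-\tfrac12\langle m_j,x_k\rangle^2\Big)$$
and $a_k$ is the answer to the $k$-th right query $x_k$. In Experiment 0, $L_{ij}^2$ is a martingale of mean one times $\exp\|\Pi_Xm_j\|_2^2$. Hence $\mathbf E_0L_{ij}^2\le e$. At every step, therefore,
$$\mathbf E_0\|p\|_2\le\beta:=7\nu T\sqrt n\le7d^{-7}.$$

In Experiment 1, the next right answer has conditionally independent coordinates. Coordinate $i$ is a standard Gaussian, shifted by at most $1$ with probability $p_i$. Its $\chi^2$-divergence from a standard Gaussian is at most $(e-1)p_i^2$. The Kullback–Leibler divergence of the whole answer is thus at most $2\|p\|_2^2$. By Pinsker's inequality, its distance from pure noise is at most $\|p\|_2$. Coupling step by step shows that Experiments 0 and 1 have distance at most $d^2\beta$.

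Now couple Experiments 1 and 2 with the same $M$. At a left query $y$, the coupling fails with probability at most $\min\{1,\|M^Ty\|_2\}$. In Experiment 1, given the past,
$$\mathbf E\|M^Ty\|_2\le\sqrt d\sum_i|y_i|p_i\le\sqrt d\,\|p\|_2.$$
So each left query contributes at most
$$\mathbf E_1\min\{1,\sqrt d\|p\|_2\}\le\sqrt d\,\beta+d^2\beta.$$
The total distance is $O(d^4\beta)=O(d^{-3})$. ∎

### F.3 Main Proof

**The instance.** We plant a chain of the kind used in lower bounds for convex optimization [5, 19]. Let $u_0=e_1$, and let $u_1,\dots,u_T$ be independent $N(0,I/d)$ vectors. Put $\kappa=\sqrt{d/(16T)}$.

The first row of $A$ is $\kappa u_0^T$, and $b=\kappa e_1$. This row is known, so we ignore it when analyzing products. Every other row independently receives each label $j\in[T]$ with probability $\nu$, and no label otherwise. It is a standard Gaussian vector, plus $\kappa(u_j-u_{j-1})$ if its label is $j$.

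**One link per right product.** Let $X_t$ be the span of the first $t$ right query vectors. Let $\mathcal E_t$ be the event that
$$\|\Pi_{X_t}u_j\|_2\le\frac1{2\kappa}\qquad\text{for all }j\ge t.$$
Let $\mathbb P_j^t$ be the joint law of $u_1,\dots,u_T$ and the transcript before the $(t+1)$-th right product, when only the shifts for labels $1,\dots,j$ are present. Let $\Delta_t$ be the largest total variation distance between $\mathbb P_j^t$ and $\mathbb P_t^t$ over $j\ge t$, and put $\Delta_{-1}=0$.

The event $\mathcal E_0$ always holds. For $t\ge1$, under $\mathbb P_{t-1}^{t-1}$ the space $X_t$ is independent of $u_t,\dots,u_T$. So $\mathcal E_t$ fails with probability at most $T\Pr[\chi^2_T>4T]\le Te^{-T/2}$. For every $j\ge t$, it follows that
$$\mathbb P_j^{t-1}[\mathcal E_t\text{ fails}]\le\Delta_{t-1}+Te^{-T/2}.\tag{10}$$

To bound $\Delta_t$, condition on all the $u_j$ and on which rows carry the labels $1,\dots,t$. Except with probability $Te^{-\Omega(d)}$, all $\|u_j\|_2\le2$. Apply Lemma 7 to the vectors $m_j=\kappa(u_j-u_{j-1})$ with $j>t$. To meet its hypothesis, stop the algorithm before any right product that would make some $\|\Pi_Xm_j\|_2$ exceed $1$. On $\mathcal E_t$, no stop occurs during the first $t$ right products. Together with (10), this gives
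$$\Delta_t\le\Delta_{t-1}+Te^{-T/2}+O(d^{-3}).$$
Hence $\Delta_{T-1}=o(1)$. By (10), $\mathcal E_T$ holds on the true instance with probability $1-o(1)$. Since $\hat x\in X_T$, we then have
$$|\langle u_T,\hat x\rangle|\le\frac{\|\hat x\|_2}{2\kappa}.\tag{11}$$

**The output has large cost.** Standard Gaussian estimates give two facts, each with probability $1-o(1)$. First, the unlabeled rows $a_i$ satisfy $\max_i|\langle a_i,x\rangle|\ge\|x\|_2/2$ for all $x$. Second, for each $j$, about $d^2$ rows have label $j$, and their average is within distance $1$ of $\kappa(u_j-u_{j-1})$.

Suppose that $\|A\hat x-b\|_\infty\le\Lambda:=\kappa/(8T)$. The unlabeled rows give $\|\hat x\|_2\le2\Lambda$. The first row gives $\langle u_0,\hat x\rangle\ge7/8$. The labeled rows give
$$|\langle u_j-u_{j-1},\hat x\rangle|\le\frac{3\Lambda}\kappa=\frac3{8T}.$$
Summing over $j$ yields $\langle u_T,\hat x\rangle\ge1/2$. But (11) bounds this by $1/(8T)$, a contradiction. So the output has cost more than $\Lambda=\sqrt d/(32T^{3/2})$.

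**The optimum is small.** With probability $1-o(1)$, the Gram matrix of $u_0,\dots,u_T$ has least eigenvalue at least $1/2$. Let $x^*$ be the least-norm vector with $\langle u_j,x^*\rangle=1$ for all $j$. Then $\|x^*\|_2^2\le2(T+1)$.

The vector $x^*$ fits the first row exactly, is orthogonal to every planted shift, and is independent of the Gaussian parts of the rows. Its cost is therefore $O(\sqrt{T\log d})$ with probability $1-o(1)$.

The approximation ratio is thus $\Omega(\sqrt{d/\log d}\,/\,T^2)$, which exceeds $K$ when $c$ is small enough. ∎
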